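# Starvation of Weak Users Under Greedy Multirate Network Coding in Densely Populated Broadcast Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much of an ordered packet stream reaches the weak users of a large broadcast network under the feedback-based coding scheme of Sundararajan, Sadeghi and Médard. A user is weak if its link capacity is below the packet arrival rate $\lambda$. We assume independent erasures, and capacities that differ from each other and from $\lambda$. We first prove that every weak user has a positive delivery rate and that the weak users are eventually sorted by capacity. We then let $\nu$ users have evenly spaced capacities in $[c_-,c_+]\subset(0,1)$ and put $c_*=\min(\lambda,c_+)$. For fixed $c\in[c_-,c_*)$, the long-run expected delivery rate of each user with capacity at most $c$ is $o(\nu^{-\kappa})$, where $\kappa=1+\ln(\ln c/\ln c_*)>1$. Hence even the sum of these rates tends to zero, and all but $o(\nu)$ weak users would be served faster by uncoded round robin.

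## I. Introduction

In broadcast streaming, one sender transmits an ordered sequence of packets over erasure channels, and a packet is useful only after all earlier ones have been decoded. When the links differ in quality, each user should advance at a speed suited to its own link. This goal is called multirate packet delivery.

With feedback, network coding can make every transmission innovative for every user that still lacks a packet [1]. The scheme of Sundararajan, Sadeghi and Médard [2] does so greedily. It starts with the newest requested packet and adds an older one only if a user requesting that packet would otherwise learn nothing. Its delay in homogeneous networks was studied in [3].

Two works are closest to ours. Fu, Sadeghi and Médard [4] applied the scheme to heterogeneous users with a backlogged sender. They estimated the delivery rates under several approximations, the first two of which say that the users are ordered by capacity. Zarrabian, Tabataba, Molavipour and Sadeghi [5] treated Bernoulli arrivals, estimated the rates of the weak users, and introduced a delay measured from request to delivery. In their conclusion, they suggested that the weak users' rates tend to zero as users are added. Their formula does not show this effect when all users are weak, since it then involves only the user's own capacity and the largest one. We know of no proof of the suggestion, and of no bound on the speed of the decay.

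Other work on large populations concerns different mechanisms. Barros *et al.* [6] observed in simulations of other online codes that early decoding becomes rare. Swapna *et al.* [7] studied the loss caused by waiting for the slowest user in each block. Capacity results with feedback [8], [9] concern the best possible code and do not determine the performance of this one.

We ask how much the weak users receive *together*, and whether the scheme serves them as well as taking turns without coding would.

### A. Approach and contributions

We use the model of [5], given in Section II, and make no approximation. Capacities are distinct and different from $\lambda$. Time tends to infinity before the number of users does.

- We prove that, almost surely, every weak user advances at a positive rate and the weak users are eventually sorted by capacity (Theorem 1, Section III-B). This justifies the ordering assumed in [5], and that assumed in [4] when the sender always codes for all users.

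- We show that the rate of a weak user is $O(k^{-1/4})$ if $k$ other weak users exceed its capacity by a fixed margin (Corollary 1, Section III-D). If the capacities fill an interval, the decay is faster than $1/\nu$ for users a fixed distance below the top of the weak range, so their total rate vanishes (Theorem 3).

- We show that many strong users also drive a weak user's rate to zero, provided that the capacities concerned stay away from $\lambda$ and $1$ (Theorem 4). If all capacities lie in a fixed compact subinterval of $(0,\lambda)$, the total rate of *all* users still grows at least logarithmically (Theorem 5). Both results are in Section III-E.

- We derive the consequence for the delay of [5] in Section IV, compare with the earlier estimate in Section V, and conclude in Section VI.

The main tool is an imaginary listener that sends no feedback. A weak user can advance only if a slightly stronger listener finds many transmissions redundant. We show that, in that case, each of the many users ahead teaches the listener many packets. A packet can be taught only once, which limits the redundancy. The first step adapts the familiar monotonicity argument for rank functions on erasure channels (compare [10]). The notion of seen packets comes from [1], [2].

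## II. System Model

Packets $\mathbf p_1,\mathbf p_2,\dots$ reach the sender by a Bernoulli process of rate $\lambda\in(0,1]$, and $A(t)$ of them are available in slot $t$. The case $\lambda=1$ is equivalent to a backlogged sender. User $U_i$, $1\le i\le\nu$, receives slot $t$ if $\omega_i(t)=1$, which has probability $c_i$. All arrivals and receptions are independent, and feedback is perfect and immediate. We assume
$$1>c_1>\dots>c_\nu>0,\qquad c_i\ne\lambda .$$
The users $U_1,\dots,U_h$ with $c_i>\lambda$ are *strong*, and the others are *weak*. We write $\bar x=1-x$.

A combination of packets is identified with its coefficient vector over $\mathbb F_q$, where $q\ge\nu$. Let $P_a=\operatorname{span}(\mathbf p_1,\dots,\mathbf p_a)$ and $P_0=\{0\}$. Let $V_i(t)$ be the span of everything that $U_i$ has received by the end of slot $t$.

**Definition 1.** A subspace $W$ *sees* the index $a$ if it contains a vector of $P_a\setminus P_{a-1}$. Thus $W$ sees exactly $\dim(W\cap P_a)$ of the indices $1,\dots,a$.

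**Definition 2.** The number of packets *delivered* to $U_i$ is $d_i(t)=\max\{a:P_a\subseteq V_i(t)\}$. Its *request* in slot $t$ is the index $N_i(t)=d_i(t-1)+1$. It is *active* if $N_i(t)\le A(t)$.

**Definition 3.** The *delivery rate* of $U_i$ is $R_i=\limsup_{n\to\infty}\mathbb E\,d_i(n)/n$.

If $d_i(n)/n$ converges almost surely, as is presumed in [4], [5], then $R_i$ is the mean of the limit. We do not need this convergence.

### A. Coding scheme

**Algorithm 1** ([2], in the form used in [5]). In slot $t$:

1. Set $s=0$ and group the active users by their requests.
2. Visit the groups in decreasing order of the request $a$. If $s\in V_i(t-1)$ for some member $U_i$, replace $s$ by $s+\zeta\mathbf p_a$. Here $\zeta$ is the first field element, in a fixed order beginning with $0,1$, that puts the new vector outside the space of every member.
3. Transmit $s(t)=s$.

The coefficient exists because $q\ge\nu$, and $s(t)\notin V_i(t-1)$ for every active user [2]. Therefore $Q_i(t)=A(t)-\dim V_i(t)$ satisfies
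$$Q_i(t)=\big(Q_i(t-1)+A(t)-A(t-1)-\omega_i(t)\big)^+ . \tag{1}$$
For a strong user this chain is positive recurrent, and its stationary tail is $\Pr(Q_i\ge m)=(\lambda\bar c_i/(\bar\lambda c_i))^m$. At each return to zero we have $d_i(t)=A(t)$, and the ratio of successive return times tends to one. Hence $d_i(t)/t\to\lambda$ almost surely for strong users.

**Example 1.** Let $U_1,U_2,U_3$ request $\mathbf p_{11},\mathbf p_6,\mathbf p_3$. Suppose that, besides their delivered packets, $U_2$ and $U_3$ know only $\mathbf p_{11}$. Without $U_2$, the sender would transmit $\mathbf p_{11}+\mathbf p_3$ and serve $U_3$. With $U_2$, it transmits $\mathbf p_{11}+\mathbf p_6$. Then $U_3$ loses its turn, but it may learn $\mathbf p_6$ and need one turn fewer later. The analysis must account for both effects.

## III. Delivery Rate Analysis

We use the following standard facts about $n$ independent bits.

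- *Harris' inequality* [11, Thm. 2.4]: increasing functions of the bits have nonnegative covariance.
- *Power inequality* [11, Thm. 2.38]: if an increasing event has probability $F(x)$ when all bits have mean $x$, then $F(x^r)\le F(x)^r$ for $r\ge1$.
- *Bounded differences* [12]: if each bit changes $f$ by at most $1$, then $\operatorname{Var}f\le n/4$ and $\Pr(|f-\mathbb Ef|>u)\le2e^{-2u^2/n}$.

### A. Listeners and the layered system

Fix an integer $T\ge1$. Consider a fixed stream of vectors $(s(t))_{t>T}$ and a binary reception pattern $(\eta(t))_{t>T}$. Define
$$W(t;\eta)=\operatorname{span}\{s(\tau):T<\tau\le t,\ \eta(\tau)=1\},$$
$$\pi(t;\eta)=\min\{a\ge0:s(t)\in W(t-1;\eta)+P_a\},$$
$$\Delta_a(t;\eta)=\#\{\tau\in(T,t]:\eta(\tau)=1,\ \pi(\tau;\eta)\le a\}.$$
We call $\pi(t;\eta)$ the *pivot* of slot $t$. A slot with pivot zero is redundant. A received slot with positive pivot makes $W$ see exactly one new index, namely the pivot. So the positive pivots of received slots are distinct, and $\Delta_a\le\Delta_0+a$.

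If $|\eta|_t$ is the number of receptions in $(T,t]$, then
$$\Delta_a(t;\eta)=|\eta|_t+a-\dim\big(W(t;\eta)+P_a\big). \tag{2}$$
Switching one entry of $\eta$ from $0$ to $1$ cannot raise any pivot. It raises $\Delta_a$ by $0$ or $1$ and adds at most one seen index. Two streams that agree modulo $P_a$ up to slot $t$ have the same $\Delta_a$ and the same $\max(\pi,a)$ up to that slot.

A *listener of capacity $x$* has an i.i.d. pattern $\eta_x$ of mean $x$, independent of everything else. For a fixed stream,
$$\frac{\mathbb E\,\Delta_a(t;\eta_x)}{x}=\sum_{\tau=T+1}^t\Pr\big(\pi(\tau;\eta_x)\le a\big)\quad\text{is nondecreasing in }x, \tag{3}$$
and
$$\Pr\Big(\max_{a\le t+1}\big|\Delta_a(t;\eta_x)-\mathbb E\,\Delta_a(t;\eta_x)\big|>t^{2/3}\Big)\le2(t+2)e^{-2t^{1/3}}. \tag{4}$$

We next define a system in which each weak user is independent of the stream built for the users ahead of it.

**Definition 4.** The *layered system* agrees with the actual system up to slot $T$ and uses the same arrivals and patterns. After slot $T$, let $s^h$ be the stream obtained by running Algorithm 1 for the strong users alone, with $s^0=0$ if $h=0$. For $j>h$, user $U_j$ receives from the stream
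$$s^j(t)=s^{j-1}(t)+e_j(t),\qquad e_j(t)=\begin{cases}\mathbf p_{N_j(t)},&s^{j-1}(t)\in V_j(t-1),\\0,&\text{otherwise.}\end{cases}$$
Slot $t$ is a *first addition* for $U_j$ if $e_j(t)\ne0$ and $e_j(\tau)\ne e_j(t)$ for all $T<\tau<t$.

A superscript on $W$, $\pi$ or $\Delta$ indicates the stream. Let $\mathcal G_j$ be generated by the arrivals, all receptions up to slot $T$, and $\omega_1,\dots,\omega_j$. Then $s^j$ is $\mathcal G_j$-measurable. The patterns of $U_{j+1},\dots,U_\nu$ after slot $T$ are independent of $\mathcal G_j$.

**Lemma 1.** *Let $U_j$ be a weak user of the layered system. Then $W^{j-1}(t;\omega_j)\subseteq V_j(t)$, and for $a\ge T$,*
$$d_j(t)\ge a\iff\Delta^{j-1}_a(t;\omega_j)\ge a-\dim V_j(T). \tag{5}$$
*Moreover, for $t>T$ and $a\ge2T+2$, conditionally on $\mathcal G_{j-1}$,*
$$\Pr(N_j(t)=a)\le Ka^{-1/2}, \tag{6}$$
$$\Pr\big(e_j(t)=\mathbf p_a,\ t\text{ is a first addition}\big)\ge\frac{c_j}{2}\Big(\Pr(e_j(t)=\mathbf p_a)-e^{-a/8}\Big), \tag{7}$$
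*where $K$ depends only on $c_j$.*

*Proof.* Throughout, $W,\pi,\Delta$ refer to $s^{j-1}$ and $\omega_j$. If $U_j$ receives a slot with $e_j\ne0$, it decodes $e_j$ at once. So on the slots received up to $t$, the streams $s^j$ and $s^{j-1}$ agree modulo $P_{d_j(t)}$, and
$$V_j(t)=V_j(T)+W(t)+P_{d_j(t)}.$$
Every reception is innovative, so $\dim V_j(t)=\dim V_j(T)+|\omega_j|_t$.

The function $\psi(a)=\dim(V_j(T)+W(t)+P_a)$ is nondecreasing. It equals $\dim V_j(t)$ at $a=d_j(t)$ and is larger at $a=d_j(t)+1$. Hence $d_j(t)\ge a$ if and only if $\psi(a)\le\dim V_j(t)$. Since $V_j(T)\subseteq P_T$, (2) gives (5).

Now put $m=a-1-\dim V_j(T)\ge a/2$. By (5), $N_j(t)=a$ holds exactly when $\Delta_{a-1}(t-1)=m$ and $W(t-1)$ does not see $a$. In that case, $e_j(t)=\mathbf p_a$ if and only if $\pi(t)<a$.

Call $\tau\in(T,t)$ *free* if $\pi(\tau)<a$. Changing the pattern at a free slot changes none of the spaces $W(\cdot)+P_{a-1}$. It therefore changes neither the set of free slots, nor whether $W(t-1)$ sees $a$, nor whether $\pi(t)<a$.

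Condition on the set of free slots, of size $F$, and on the pattern at the other slots before $t$. The receptions at free slots remain i.i.d., and their number $\Delta_{a-1}(t-1)$ is binomial with parameters $F$ and $c_j$. The value $m$ requires $F\ge m$, and every binomial probability is $O(F^{-1/2})$. This proves (6).

Given also that $e_j(t)=\mathbf p_a$, the last free slot $\tau^*$ is received with probability $m/F$. Suppose it is. Then (5) gives $N_j(\tau)<a$ for $\tau\le\tau^*$. The slots between $\tau^*$ and $t$ are not free, so $\mathbf p_a$ is not added in them. Thus $t$ is a first addition.

Finally, $m/F\ge c_j/2$ unless $F>2m/c_j$. In the latter case, Chernoff's bound shows that the binomial equals $m$ with probability at most $e^{-c_jF/8}\le e^{-a/8}$. This proves (7). ∎

### B. Order of the users

For $h\le j\le\nu$, let $E_T^j$ be the following event in the actual system: for every $t>T$, all weak users are active, and $N_i(t)<N_{i'}(t)$ whenever $U_i$ is weak, $i'<i$ and $i'\le j$. These events increase with $T$. Put $E_T=E_T^\nu$.

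On $E_T^j$, Algorithm 1 first treats the strong users and then treats $U_{h+1},\dots,U_j$ one at a time. Any packet added for a weak user has already been decoded by those among $U_1,\dots,U_j$ that precede it. By induction on $t$, the users $U_1,\dots,U_j$ therefore have the same spaces in both systems, and $s(t)-s^j(t)$ is a combination of packets requested by $U_{j+1},\dots,U_\nu$.

**Theorem 1.** *Let $\mu=\bar\lambda$ if $h\ge1$ and $\mu=1$ if $h=0$. In the actual system, almost surely, every weak user $U_j$ satisfies*
$$\liminf_{t\to\infty}\frac{d_j(t)}t\ge\mu c_j^2\prod_{i<j}\bar c_i>0,\qquad\limsup_{t\to\infty}\frac{d_i(t)}{d_j(t)}\le\frac{c_i}{c_j}\quad\text{for all }i>j.$$
*Moreover, $\Pr(E_T)\to1$ as $T\to\infty$.*

*Proof.* A weak user delivers no more packets than it receives, so $\limsup d_i(t)/t\le c_i<\lambda$. Hence $\Pr(E_T^h)\to1$. Assume inductively that $\Pr(E_T^{j-1})\to1$. Fix $T$ and work on $E_T^{j-1}$.

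Let $m(t)=\max_{i\ge j}d_i(t)$ in the actual system, and put $a=m(t)+1$. For $i\ge j$, the vectors that $U_i$ receives after slot $T$ are linearly independent. Their span $W$ has codimension at most $T$ in $V_i(t)$, and $\Delta_a=\dim(W\cap P_a)$ for the actual stream. The streams $s$ and $s^{j-1}$ agree modulo $P_a$ up to slot $t$. Therefore
$$d_i(t)-T\le\Delta_a^{j-1}(t;\omega_i)\le m(t)+1\qquad(i\ge j).$$
Given $\mathcal G_{j-1}$, each of these patterns is that of a listener. By (3), (4) and the Borel–Cantelli lemma, almost surely,
$$d_i(t)\le\frac{c_i}{c_j}\Delta_a^{j-1}(t;\omega_j)+O(t^{2/3})\le\frac{c_i}{c_j}m(t)+O(t^{2/3}). \tag{8}$$

Suppose that $U_1,\dots,U_{j-1}$ all miss slot $\tau-1$ and, if $h\ge1$, that no packet arrives in slot $\tau$. Then $s^{j-1}(\tau)=s^{j-1}(\tau-1)$. If $U_j$ receives both slots, $\tau$ is counted in $\Delta_0^{j-1}(t;\omega_j)$. The strong law of large numbers gives
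$$m(t)+1\ge\Delta_0^{j-1}(t;\omega_j)\ge\Big(\mu c_j^2\prod_{i<j}\bar c_i-o(1)\Big)t .$$
Together with (8), this shows that for large $t$ the maximum $m(t)$ is attained only by $U_j$. Both asserted inequalities follow on $E_T^{j-1}$, and $E_{T'}^j$ holds there for some $T'$. Letting $T\to\infty$ completes the induction. ∎

In the rest of Section III, $d_j$ and $N_j$ refer to the layered system unless stated otherwise, and sums over $t$ run over $(T,n]$. For a fixed network, a quantity $X(T,n)$ is *negligible* if
$$\lim_{T\to\infty}\limsup_{n\to\infty}\mathbb E|X(T,n)|/n=0.$$
We denote such terms by $\mathrm{negl}$. By Theorem 1, the values of $d_j(n)$ in the two systems differ by a negligible amount.

### C. Redundancy and gain of a listener

**Lemma 2.** *If $U_i$ is weak and $c_i<y<1$, then*
$$(y-c_i)\,\mathbb E\,d_i(n)\le\sum_t\Pr\big(\pi^{i-1}(t;\eta_y)=0\big)+\mathrm{negl}.$$

*Proof.* Condition on $\mathcal G_{i-1}$. By (3), for each fixed $a$,
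$$\mathbb E\,\Delta_a^{i-1}(n;\omega_i)\le\frac{c_i}y\,\mathbb E\,\Delta_a^{i-1}(n;\eta_y)\le\frac{c_i}y\,a+c_i\sum_t\Pr\big(\pi^{i-1}(t;\eta_y)=0\big).$$
By (5), the value $a=d_i(n)$ satisfies $a\le T+\Delta_a^{i-1}(n;\omega_i)$. Since (4) is uniform in $a$, we may combine the two inequalities with an error of mean $O(n^{2/3})$. Rearrange, average, and use $c_iy\le1$. ∎

Split $(T,n]$ into consecutive *windows* $(t_0,t_1]$ of length $\lceil n^{3/4}\rceil$, the last possibly shorter. In each window put $v_j=N_j(t_0+1)$. The window is *good* if $N_j(t_1)\le v_{j-1}$ for all $j\ge h+2$.

The number of slots in bad windows is negligible. Indeed, on $E_T$, Theorem 1 gives $\rho<1$ such that $N_j(t)\le\rho N_{j-1}(t)$ for all $j\ge h+2$ and all large $t$. In a late bad window, some $N_j$ therefore grows by a factor of at least $1/\rho$. Since $N_j\le n$, there are almost surely $O(\log n)$ bad windows on $E_T$, and bounded convergence applies.

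Fix a listener $\eta=\eta_x$. For $j\ge h+2$, define
$$g_j=\#\{t:\eta(t)=1,\ v_j<\pi^j(t;\eta)\le v_{j-1}\},$$
$$\alpha_j(t;x)=\Pr\big(\pi^{j-1}(t;\eta_x)\le v_{j-1}\mid\mathcal G_{j-1}\big),$$
where the levels are those of the window containing $t$. The *gain* $g_j$ counts the indices that the listener comes to see between the positions of $U_j$ and $U_{j-1}$.

**Lemma 3.** *If $U_l$ is weak, then $\sum_{j>l}\mathbb E\,g_j\le\mathbb E\,d_l(n)+\mathrm{negl}$.*

*Proof.* For a good window, $s^\nu$ and $s^j$ agree modulo $P_{v_j}$ up to slot $t_1$. A slot of this window counted in $g_j$ therefore has $\pi^\nu(t;\eta)\in(v_j,v_{j-1}]$. For $j>l$, these intervals are disjoint and lie in $(0,N_l(n)]$. Over all windows, at most $N_l(n)\le d_l(n)+1$ received slots of $s^\nu$ have a pivot in this range. ∎

The next lemma is the main step. Its difficulty is that the deterministic additions of $U_j$ may cancel terms already in the stream. We control this by comparing two independent copies of $U_j$.

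**Lemma 4.** *Let $j\ge h+2$, $0<x\le c_j$ and $0<\sigma\le1/3$. Put $G=\mathbb E\,g_j$ and $D=\mathbb E\,N_{j-1}(n)$. Then*
$$\mathbb E\sum_t\alpha_j(t;x)^{1+\sigma}\le15x^{-2}G^\sigma D^{1-\sigma}+\mathrm{negl}.$$

*Proof.* Write $\mathcal G=\mathcal G_{j-1}$, $s=s^{j-1}$, $\omega=\omega_j$, $e=e_j$, $N=N_j$, $v=v_{j-1}$ and $\alpha_t=\alpha_j(t;x)$. Symbols $W,\pi,\Delta$ without superscripts refer to $s$, and $\Pr_{\mathcal G}$ denotes conditional probability. We take $n$ large in terms of $T$ and $c_j$. Note that $G\le D$, because the pivots counted in $g_j$ are distinct.

*Step 1: Pivots above the median.* Let $M_t$ be the largest integer with $\Pr_{\mathcal G}(N(t)\ge M_t)\ge1/2$. Call $t$ *regular* if $M_t>n^{3/4}$. An irregular slot has $\Pr_{\mathcal G}(N(t)\le n^{3/4})>1/2$, so by Theorem 1 the number of irregular slots is negligible. For regular $t$, (6) gives
$$\Pr\nolimits_{\mathcal G}(N(t)<M_t)\ge1/3. \tag{9}$$

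Write $\alpha_t=\alpha_t'+\alpha_t''$, where $\alpha_t''=\Pr_{\mathcal G}(M_t\le\pi(t;\eta)\le v)$. Up to slot $t$, the streams $s^j$ and $s$ agree modulo $P_{N(t)}$. So $t$ is counted in $g_j$ whenever $\eta(t)=1$ and $N(t)<M_t\le\pi(t;\eta)\le v$. Since $\eta$ and $\omega$ are independent given $\mathcal G$,
$$\mathbb E\sum_{t\text{ regular}}\alpha_t''\le3G/x. \tag{10}$$

*Step 2: Pivots below the median.* Let $X_t$ be the indicator that $t$ is regular, $t$ is a first addition for $U_j$, and $M_t\le N(t)\le v$.

For regular $t$, the events $\{\pi(t;\omega)<M_t\}$ and $\{N(t)\ge M_t\}$ are increasing in $\omega$, the second by (5). The first has conditional probability at least $\alpha_t'$, because $c_j\ge x$. When both hold, $s(t)\in V_j(t-1)$, and so $e(t)\neq0$. Harris' inequality and (7), summed over $a\ge M_t$, give
$$\Pr\nolimits_{\mathcal G}(X_t=1)\ge\frac x4\alpha_t'-\Pr\nolimits_{\mathcal G}(N(t)>v)-o(1), \tag{11}$$
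uniformly over regular $t$. The subtracted terms have a negligible sum, because $N(t)>v$ occurs only in bad windows.

*Step 3: Two copies of the user.* Run a second copy of $U_j$ on the stream $s$, from the same space $V_j(T)$, with a fresh independent pattern. Denote its quantities by tildes. Its gain is measured with the same listener and also has mean $G$.

In a window $(t_0,t_1]$, define
$$f_t=\mathbf 1\{\eta(t)=1,\ \pi(t;\eta)\le v\},\qquad B_a=\mathbf 1\{W(t_0;\eta)\text{ does not see }a\}.$$
Call $t$ *marked* if $X_t=f_t=B_{N(t)}=1$ and $\tilde N(t)<M_t$. Suppose that $N(t_1)\le v$ and $\tilde N(t_1)\le v$. We claim that the number of marked slots in the window is at most one plus the sum of the two gains in that window.

Put $u=\max(v_j,\tilde v_j)\le v$ and $Z=(W(t_0;\eta)+P_u)\cap P_v$. Let $\mathcal K$ be the space of vectors $z$, indexed by the slots of $(T,t_1]$ that the listener receives, such that $\sum_\tau z_\tau s(\tau)\in P_v$. Define linear maps from $\mathcal K$ to $P_v/Z$ by
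$$\Phi(z)=\sum_\tau z_\tau\big(s(\tau)+e(\tau)\big),\qquad\tilde\Phi(z)=\sum_\tau z_\tau\big(s(\tau)+\tilde e(\tau)\big).$$

All additions up to $t_1$ lie in $P_v$, so the sums defining $\Phi$ range over $W^j(t_1;\eta)\cap P_v$. All additions up to $t_0$ lie in $P_u$, so $Z=(W^j(t_0;\eta)\cap P_v)+P_u$. Hence $\operatorname{rank}\Phi$ is the number of indices in $(u,v]$ seen by $W^j(t_1;\eta)$ but not by $W^j(t_0;\eta)$. This is at most the gain of the first copy in the window. The same argument applies to $\tilde\Phi$.

Let $t$ be marked and let $a=N(t)$. Since $f_t=1$, there is $z\in\mathcal K$ with $z_t=1$ and $z_\tau=0$ for $\tau>t$. We have $e(t)=\mathbf p_a$. For $\tau<t$ we have $e(\tau)\in P_{a-1}$, because $t$ is a first addition. For $\tau\le t$ we have $\tilde e(\tau)\in P_{a-1}$, because $\tilde N(t)<a$. Thus $(\Phi-\tilde\Phi)(z)$ is represented by a vector in $\mathbf p_a+P_{a-1}$.

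Different marked slots have different values of $a$. These values satisfy $a>\tilde v_j$ and $a\ge v_j$, so all but at most one exceed $u$. For those that do, $B_a=1$ means that $Z$ does not see $a$. The corresponding vectors are therefore linearly independent modulo $Z$. The claim now follows from
$$\operatorname{rank}(\Phi-\tilde\Phi)\le\operatorname{rank}\Phi+\operatorname{rank}\tilde\Phi .$$
The two copies have the same law given $\mathcal G$, so the excluded windows contain a negligible number of slots. Hence
$$\mathbb E\,\#\{\text{marked slots}\}\le2G+\mathrm{negl}. \tag{12}$$

*Step 4: Decorrelation.* Condition on $\mathcal G$ and fix a window. Each $f_t$ is increasing in $\eta$ and each $B_a$ is decreasing, so their covariances are nonpositive. The two sums
$$\sum_{t_0<t\le t_1}f_t=\Delta_v(t_1;\eta)-\Delta_v(t_0;\eta),\qquad\sum_{a\le v}B_a=v-\dim(W(t_0;\eta)\cap P_v)$$
change by at most $1$ when one bit of $\eta$ changes. By bounded differences and Cauchy–Schwarz,
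$$\sum_{t_0<t\le t_1}\sum_{a\le v}|\operatorname{Cov}(f_t,B_a)|=-\operatorname{Cov}\Big(\sum_{t_0<t\le t_1}f_t,\sum_{a\le v}B_a\Big)\le\frac n4 .$$

Put $b_{t,a}=\Pr_{\mathcal G}(B_a=1)$, for the window containing $t$. The three patterns are conditionally independent, so (9) gives
$$\Pr\nolimits_{\mathcal G}(t\text{ marked})\ge\frac13\sum_{a\le v}\Pr\nolimits_{\mathcal G}(X_t=1,N(t)=a)\big(x\alpha_tb_{t,a}-|\operatorname{Cov}(f_t,B_a)|\big).$$
By (6), $\Pr_{\mathcal G}(X_t=1,N(t)=a)\le Kn^{-3/8}$. There are $O(n^{1/4})$ windows, so the covariance terms total $O(n^{7/8})$. With (12), we obtain
$$\mathbb E\sum_tX_t\,\alpha_t\,b_{t,N(t)}\le6G/x+\mathrm{negl}. \tag{13}$$

*Step 5: Removing the factor $b$.* For any pattern, let $\tau_a(\cdot)$ be the first $t\le n$ at which $W(t;\cdot)$ sees $a$, or $\infty$ if there is none. Put
$$Y_a=\Pr\big(\tau_a(\eta)\ge\tau_a(\omega)\mid\mathcal G,\omega\big).$$
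Since $x\le c_j$, the time $\tau_a(\eta)$ is stochastically at least $\tau_a(\omega)$ given $\mathcal G$. Thus $Y_a$ is at least the upper tail probability of $\tau_a(\omega)$ at its own value. It follows that $\Pr_{\mathcal G}(Y_a\le\xi)\le\xi$ for all $\xi\ge 0$, and hence $\mathbb E[Y_a^{-1/2}\mid\mathcal G]\le2$.

If $X_t=1$ and $N(t)=a$, then $W(t-1;\omega)$ does not see $a$. So $\tau_a(\omega)>t_0$, which gives $b_{t,a}\ge Y_a$. Also, slots with $X_t=1$ have distinct requests, all at most the $\mathcal G$-measurable number $N_{j-1}(n)$. Since $\sigma/(1-\sigma)\le1/2$,
$$\mathbb E\sum_tX_tY_{N(t)}^{-\sigma/(1-\sigma)}\le2D.$$
Hölder's inequality and (13) now give
$$\mathbb E\sum_tX_t\alpha_t^\sigma\le\Big(\mathbb E\sum_tX_t\alpha_tY_{N(t)}\Big)^\sigma(2D)^{1-\sigma}\le\frac3xG^\sigma D^{1-\sigma}+\mathrm{negl}.$$

By (11), the sum of $\alpha_t'\alpha_t^\sigma$ over regular slots has mean at most $12x^{-2}G^\sigma D^{1-\sigma}+\mathrm{negl}$. By (10) and $G\le D$, the corresponding sum of $\alpha_t''\alpha_t^\sigma$ has mean at most $3x^{-1}G^\sigma D^{1-\sigma}$. Adding the two bounds proves the lemma. ∎

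### D. Delivery rate behind many weak users

**Theorem 2.** *Let $U_l,\dots,U_{l+k}$ be weak users with capacities at least $x>0$, where $k\ge1$. Let $0<\sigma\le1/3$ and $\Gamma=15x^{-2}k^{-\sigma}R_l$. Then*
$$R_i\le\frac{\Gamma^{1/(1+\sigma)}}{x-c_i}\qquad\text{if }c_i<x, \tag{14}$$
$$R_i\le\frac{\Gamma}{x^{1+\sigma}-c_i}\qquad\text{if }c_i<x^{1+\sigma}. \tag{15}$$

Taking $\sigma=1/3$ and using $R_l\le1$ gives a bound that does not depend on the other users.

**Corollary 1.** *If $k+1$ weak users have capacities at least $x>c_i$, where $k\ge1$, then*
$$R_i\le\frac{8}{x^{3/2}(x-c_i)\,k^{1/4}}.$$

*Proof of Theorem 2.* In both cases $i>l+k$. Let $l<j\le l+k$. For a good window, $s^{i-1}$ and $s^{j-1}$ agree modulo $P_{v_{j-1}}$ up to slot $t_1$. So in that window $\pi^{i-1}(t;\eta_y)=0$ implies $\pi^{j-1}(t;\eta_y)\le v_{j-1}$. Apply Lemma 2 and average over $j$. For $c_i<y<1$ we get
$$(y-c_i)\,\mathbb E\,d_i(n)\le\frac1k\sum_{j=l+1}^{l+k}\mathbb E\sum_t\alpha_j(t;y)+\mathrm{negl}. \tag{16}$$

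By Theorem 1, $\mathbb E\,N_{j-1}(n)\le\mathbb E\,d_l(n)+\mathrm{negl}$. Lemmas 3 and 4 and the concavity of $G\mapsto G^\sigma$ then give
$$\frac1k\sum_{j=l+1}^{l+k}\mathbb E\sum_t\alpha_j(t;x)^{1+\sigma}\le15x^{-2}k^{-\sigma}\,\mathbb E\,d_l(n)+\mathrm{negl}. \tag{17}$$

Divide (16) and (17) by $n$. For (14), take $y=x$ and use Jensen's inequality. For (15), take $y=x^{1+\sigma}$. The event defining $\alpha_j$ is increasing in the listener's pattern, so the power inequality gives $\alpha_j(t;y)\le\alpha_j(t;x)^{1+\sigma}$. In both cases, let $n\to\infty$ and then $T\to\infty$. ∎

The factor $R_l$ in $\Gamma$ allows the bound to be iterated down a range of capacities. This gives our main result.

**Theorem 3.** *Fix $\lambda$ and $0<c<c_*<1$ with $c_*\le\lambda$. Consider networks with $\nu\to\infty$ users, in which each fixed nonempty open subinterval of $(c,c_*)$ contains $\Omega(\nu)$ of the capacities. Put*
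$$\kappa=1+\ln\frac{\ln c}{\ln c_*}>1 .$$
*Then*
$$\max_{i:\,c_i\le c}R_i=o(\nu^{-\kappa}),\qquad\text{and hence}\qquad\sum_{i:\,c_i\le c}R_i\to0 .$$

*Proof.* For $z\in[c,c_*)$, let $\varphi(z)\in[0,\infty]$ be the supremum of all $r\ge0$ such that $\max_{c_i\le z}R_i=O(\nu^{-r})$. An empty maximum is zero.

Let $c\le z'<x<z<c_*$. We apply Theorem 2 to the $\Omega(\nu)$ users with capacities in $(x,z)$, all of which are weak. With $\sigma=1/3$, (14) gives
$$\varphi(z')\ge\tfrac34\varphi(z)+\tfrac14 .$$
Using $m$ intermediate points between $z'$ and $c_*$, we obtain $\varphi(z')\ge1-(3/4)^m$ for every $m$. So $\varphi\ge1$ on $[c,c_*)$.

If $z'<z^{1+\sigma}$, we can choose $x<z$ with $z'<x^{1+\sigma}$. Then (15) gives
$$\varphi(z')\ge\varphi(z)+\sigma. \tag{18}$$

Put $\Lambda=\ln c/\ln c_*>1$. Choose $m$ with $\Lambda^{1/m}\le4/3$, and then choose $\sigma,\sigma'$ with
$$\frac{\ln\Lambda}m<\sigma<\sigma'<\Lambda^{1/m}-1 .$$
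The points $z_r=c^{(1+\sigma')^{r-m}}$, $0\le r\le m$, satisfy $z_0<c_*$, $z_{r+1}<z_r^{1+\sigma}$ and $z_m=c$. Applying (18) $m$ times gives $\varphi(c)\ge1+m\sigma>\kappa$. ∎

In *uncoded round robin*, the users take turns, and each slot carries the packet requested by its owner, if available. For $\nu\ge1/\lambda$, this gives $U_i$ the rate $c_i/\nu$.

**Corollary 2.** *Let the capacities be evenly spaced in a fixed interval $[c_-,c_+]$, where $0<c_-<c_+<1$ and $c_-<\lambda$, with none equal to $\lambda$. Then all but $o(\nu)$ weak users have a lower delivery rate under Algorithm 1 than under uncoded round robin.*

*Proof.* Take $c_*=\min(\lambda,c_+)$ and any $c\in[c_-,c_*)$. For large $\nu$, Theorem 3 gives $R_i<c_-/\nu$ whenever $c_i\le c$. The other weak users form a fraction $O(c_*-c)+o(1)$ of all users. Let $c\uparrow c_*$. ∎

### E. Many strong users, and the total rate

Strong users have no fixed order, so the argument above does not apply to them. A direct comparison with the listener works instead.

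**Theorem 4.** *Fix $\lambda<1$ and $\delta>0$. There are $C,\gamma>0$, depending only on $\lambda$ and $\delta$, with the following property. If at least $k\ge1$ users have capacities in $[\lambda+\delta,1-\delta]$, then $R_i\le Ck^{-\gamma}$ whenever $c_i\le\lambda-\delta$.*

*Proof.* We may assume that $k$ is large. Let $y=\lambda-\delta/2$ and $L=\lfloor\ln k/(4\ln(1/\delta))\rfloor$. Fix $t>T+2L$, and split the $2L$ slots before $t$ into consecutive halves $J_1,J_2$. Call the arrivals and $\eta_y$ *typical* if the following hold.

1. At least $\bar\lambda L/2$ slots of $J_1$ have no arrival.
2. In $J_2$ there are more arrivals than receptions by the listener.
3. Given the arrivals, the queue (1) with capacity $\lambda+\delta$ is at most $\bar\lambda L/2$ just before $J_1$ with probability at least $1/2$.

Each condition fails with probability exponentially small in $L$. For the first two, this follows from bounded differences. For the third, the queue starts empty and is dominated by its geometric stationary law, and Markov's inequality applies.

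Condition on typical arrivals and $\eta_y$. Each of the $k$ users, independently and with probability at least $\delta^{2L}/2$, starts $J_1$ with a queue of at most $\bar\lambda L/2$, receives all of $J_1$, and has the same pattern as the listener on $J_2$.

Let $U_r$ be such a user, and suppose that $E_T$ holds. At the end of $J_1$, this user knows every packet that has arrived. In $J_2$ it receives whatever the listener receives. In every slot after $T$ it knows the difference between $s$ and $s^{i-1}$. Hence $W^{i-1}(t-1;\eta_y)\subseteq V_r(t-1)$. By condition 2, it is active in slot $t$. Therefore $s^{i-1}(t)\notin V_r(t-1)$, and so $\pi^{i-1}(t;\eta_y)>0$.

Lemma 2 now gives
$$\frac\delta2R_i\le C'e^{-\gamma'L}+\exp(-k\delta^{2L}/2),$$
with $C',\gamma'>0$ depending only on $\lambda$ and $\delta$. Since $k\delta^{2L}\ge\sqrt k$, the theorem follows. ∎

**Theorem 5.** *Suppose that all capacities lie in $[c_-,c_+]$, where $0<c_-\le c_+<\lambda$. Then*
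$$\sum_{i=1}^\nu R_i\ge\frac{c_-\bar c_+}{\ln(1/c_-)}\,\ln\big(1+\nu\ln(1/c_-)\big).$$

*Proof.* Pass to a sequence of $n$ along which, in the actual system, $\mathbb E\,d_i(n)/n\to\rho_i\le R_i$ for every $i$. Put $S_j=\rho_1+\dots+\rho_j$.

Fix $j\ge2$, and let $w_t$ be the number of packets in $s^{j-1}(t)$. A received addition delivers a packet, so
$$\mathbb E\sum_tw_t\le\frac1{c_-}\sum_{i<j}\mathbb E\,d_i(n).$$

When Algorithm 1 uses a packet for the first time, no user knows any vector involving it. So no newer packet is requested and no older one is added, and the packet is sent uncoded. Call $t$ *old* if every packet in $s^{j-1}(t)$ appeared uncoded in $s^{j-1}$ during $(T,t)$. On $E_T$, all but $N_1(n)+O(1)$ slots are old, since packets of index at most $T$ are used only finitely often. The expected number of old slots is thus at least $\bar c_+n-\mathrm{negl}$.

Given $\mathcal G_{j-1}$, user $U_j$ receives an old slot and uncoded copies of all its packets with probability at least $c_-^{1+w_t}$. Such a slot is counted in $\Delta_0^{j-1}(n;\omega_j)$, which is at most $d_j(n)+T$ by (5). Apply Jensen's inequality over the old slots, and let $n\to\infty$ and then $T\to\infty$. This gives
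$$\rho_j\ge c_-\bar c_+e^{-HS_{j-1}},\qquad H=\frac{\ln(1/c_-)}{c_-\bar c_+}.$$
The bound also holds for $j=1$, since $\rho_1=c_1$. Therefore
$$e^{HS_j}\ge e^{HS_{j-1}}(1+H\rho_j)\ge e^{HS_{j-1}}+\ln(1/c_-).$$
Summing over $j$ proves the theorem. ∎

For evenly spaced capacities in such an interval, the total rate therefore tends to infinity. By Theorem 3, all but $o(1)$ of it goes to the strongest one percent of the users, and the same holds for any other fixed fraction.

## IV. Delay Analysis

In [5], the delay of a packet runs from its first request to its delivery, and is zero for a packet delivered together with its predecessor.

**Definition 5.** The *long-run delay* $\Theta_i$ is the upper limit, as $m\to\infty$, of the average delay of the first $m$ packets at $U_i$ in the actual system.

**Theorem 6.** *For every weak user, $\Theta_i$ is almost surely finite and $\mathbb E[1/\Theta_i]\le R_i$. Under the assumptions of Theorem 3,*
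$$\max_{i:\,c_i\le c}\Pr(\Theta_i\le\nu^\kappa)\to0 .$$

*Proof.* Let $t_m$ be the slot in which $\mathbf p_m$ is delivered. A weak user is eventually always active, so the delay of $\mathbf p_m$ is $t_m-t_{m-1}$ for all large $m$. The delays telescope, and
$$\Theta_i=\limsup_{m\to\infty}\frac{t_m}m=\Big(\liminf_{t\to\infty}\frac{d_i(t)}t\Big)^{-1}.$$
Finiteness follows from Theorem 1, and the bound on the mean from Fatou's lemma. Markov's inequality gives $\Pr(\Theta_i\le\nu^\kappa)\le\nu^\kappa R_i$, and Theorem 3 applies. ∎

Under uncoded round robin, the corresponding delay is $\nu/c_i$, which is only linear in $\nu$.

## V. Comparison With the Earlier Estimate

When there are no strong users, the estimate in [5, Thm. 2] simplifies to
$$R_i\approx\frac{c_i^2\,\bar c_1}{c_1\,\bar c_i},$$
which does not depend on $\nu$. Setting A of [5] has $\lambda=0.85$ and four capacities evenly spaced from $0.8$ to $0.2$. Table I keeps this arrival rate and range and lets the number of users grow.

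**Table I.** Rate of a user of capacity $c$ as $\nu\to\infty$. Exponents are rounded down.

| $c$ | Estimate of [5] | Uncoded round robin | Algorithm 1 (Theorem 3) |
|---|---|---|---|
| $0.6$ | $0.225$ | $0.6/\nu$ | $o(\nu^{-1.82})$ |
| $0.4$ | $0.0667$ | $0.4/\nu$ | $o(\nu^{-2.41})$ |
| $0.2$ | $0.0125$ | $0.2/\nu$ | $o(\nu^{-2.97})$ |

Our constants are large, so these bounds do not conflict with the agreement reported in [5] for four to eight users. They show that the loss of accuracy noticed there becomes unbounded, in relative terms, as the network grows.

## VI. Conclusions

In this paper, we analyzed the coding scheme of [2] for users whose capacities are distinct and different from the arrival rate. In every fixed network, the weak users have positive rates ordered by capacity. Many users stronger by a fixed margin, under the conditions of Corollary 1 or Theorem 4, drive a weak user's rate to zero, which confirms the suggestion in [5]. For evenly spaced capacities, the decay is fast enough that nearly all weak users would do better with uncoded round robin, although every transmission is eventually innovative for each of them.

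We do not claim that our exponents are sharp. The lower bound of Theorem 1 is exponentially small in the number of stronger users, and the true order of decay remains open. We have also not proved that $d_i(t)/t$ converges for every weak user, nor treated equal capacities or a capacity equal to $\lambda$.
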